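# Branch-and-cut lower bounds for the MILP formulation of a polynomial time aircraft scheduling problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Mixed Integer Linear Program (MILP) of Bayen, Tomlin, Ye and Zhang for maximizing the time separation Δ between N aircraft, each with one arrival window. The problem is solvable in polynomial time, but we show that branch-and-cut on this MILP is not polynomial, however its branchings and split cuts are chosen. The bounds are unconditional. They concern exact proofs of the optimal value Δ\*, in which Δ\* may be used for pruning but the row Δ ≥ Δ\* is not available for deriving cuts.

The bounds apply to *every* nondegenerate instance whose windows each cover a fixed fraction of the time horizon. Such an instance requires $2^{\Omega(N)}$ nodes with arbitrary split cuts and branching on variables. It requires $2^{\Omega(N^{1/3})}$ nodes if branching on arbitrary split disjunctions is also allowed, and $2^{\Omega(N\log N)}$ nodes without cuts. The same bounds hold for identical windows, where the first and the last are tight up to the constant in the exponent. For identical windows we also show that $O(N^3)$ cuts suffice once the row Δ ≥ Δ\* is supplied, whereas any weaker bound on Δ leaves all three lower bounds in force.

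## 1 INTRODUCTION

### 1.1 Origins of the problem

An aircraft approaching an airport can be delayed within limits, which gives it a window of possible arrival times. The largest separation that can be kept between all arrivals measures the margin available to the controller. Bayen, Tomlin, Ye and Zhang [4] compute this quantity in two ways. The first is a MILP, with one binary variable for the order of each pair of aircraft. The second is a polynomial time algorithm. It bisects on the separation, tests each value with a variant of Carlier's algorithm [5], and finishes by rounding to a fraction with a small denominator.

In the experiments of [4], CPLEX was the faster method on most instances, and slower by orders of magnitude on some. Experiments cannot tell whether the cause lies in the solver or in the formulation. Better cuts or a better branching rule might conceivably give the MILP a polynomial guarantee too.

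We rule this out for split cuts and split branching, in the standard model of exact branch-and-cut. The instances need not be designed for the purpose: wide windows and the absence of numerical ties are enough.

### 1.2 Complexity of branch-and-cut, related work

We use the model of Basu, Conforti, Di Summa and Jiang [3]. Lower bounds that hold for most instances of a problem go back to Chvátal's work on knapsacks [6].

For branching on general disjunctions *without cuts*, Dadush and Tiwari [8] give an exponential bound for a compact mixed integer program, and Dey, Dubey and Molinaro [10] treat further families. The result closest to ours in purpose is that of Dey and Shah [11]. They construct instances of lot-sizing, a polynomial time problem, which need exponential trees. Our bound without cuts is a short argument in the spirit of [8].

In pure integer programs, general branching can simulate split cuts [3]. This fails with continuous variables, as our bounds for identical windows confirm, so cuts need a separate argument. The earlier bounds known to us that cover general cuts are of two kinds. Helly-type bounds [2] need exponentially many constraints. Interpolation bounds, due to Dash [9] for split cuts and to Gläser and Pfetsch [12] for general branching in pure integer programs, rest on monotone circuit lower bounds for systems such as the clique-coloring pair. Neither kind gives a bound for the MILP studied here. Cook, Kannan and Schrijver [7] showed that one continuous variable can keep split cuts from ever closing the gap. Their example needs general integer variables, while ours is mixed binary and always has finite proofs.

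Two of our steps adapt known ideas. We stop a derivation at a line of intermediate size, as Jerrum and Snir [14] do for monotone circuits. We also find a large product set inside a leaf. For two factors this is a standard device for linear decision trees [13], and a related one appears in [12]. The new ingredients are the profile of an inequality along the landing sequence, and random cubes of arrival orders on which an inequality of intermediate profile is rarely tight.

Section 2 defines the model and finds many interchangeable aircraft in every nondegenerate instance with wide windows. Section 3 proves the lower bounds. Section 4 gives upper bounds for identical windows, and Section 5 lists limitations and open problems.

## 2 PROBLEM FORMULATION

There are $N\ge3$ aircraft, with windows $[a_u,b_u]$, $a_u<b_u$. Let $L=\max b_u-\min a_u$ and $C\ge 2L$. Each pair of aircraft has one binary variable: $c_{uv}=1$ means that $u$ lands before $v$, and $c_{vu}$ stands for $1-c_{uv}$. Program (3) of [4] then reads

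$$
\begin{array}{lll}
\textbf{max:}&\Delta\\
\textbf{s.t.:}&a_u\le t_u\le b_u& u\le N\\
&t_v-t_u-\Delta+C(1-c_{uv})\ge0& u\ne v\\
&c_{uv}\in\{0,1\}& u\neq v.
\end{array}\tag{1}
$$

We call its rows *window constraints* and *separation constraints*. Its value satisfies $0<\Delta^*\le L/(N-1)$. By Theorem 1 of [4], the best separation for a fixed arrival order $\pi(1),\dots,\pi(N)$ is

$$\min_{p<q}\ \frac{b_{\pi(q)}-a_{\pi(p)}}{q-p}.\tag{2}$$

Hence $b_j-a_i=K\Delta^*$ for some $i\neq j$ and some integer $1\le K\le N-1$. We call the instance *nondegenerate* if there is only one such triple $(i,j,K)$. Degenerate data lie in finitely many hyperplanes, so data drawn from a joint density are nondegenerate with probability one.

### 2.1 Branch-and-cut proofs

The *initial system* consists of the window and separation constraints, together with any finite number of inequalities of the following kinds:

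- inequalities in $c$ alone which hold for all arrival orders, such as $0\le c_{uv}\le1$ or any facet of the linear ordering polytope;
- bounds $\Delta\ge\underline\Delta$ and $\Delta\le\overline\Delta$, where $\underline\Delta<\Delta^*<\overline\Delta$.

A *split disjunction* has the form $\gamma\cdot c\le\gamma_0$ or $\gamma\cdot c\ge\gamma_0+1$, with integer coefficients of any size. A *variable disjunction* is the special case $c_{uv}\le0$ or $c_{uv}\ge1$.

**Definition 1.** *A proof is a finite rooted tree with a linear system at each node, the root carrying the initial system. There are three types of nodes.*

1. *A branching node has two children, each adding one side of a split disjunction.*
2. *A cut node has one child, which adds an inequality in $(t,\Delta,c)$. For some split disjunction, this inequality must be valid on the intersection of the node's polyhedron with each side.*
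3. *A leaf has a polyhedron, possibly empty, on which $\Delta\le\Delta^*$.*

*The size of the proof is its number of nodes.*

The cuts in item 2 are the split cuts. They include Gomory mixed integer cuts, mixed integer rounding cuts and lift-and-project cuts. No charge is made for finding cuts, disjunctions or an optimal schedule.

### 2.2 Interchangeable aircraft

**Definition 2.** *An instance has a free block of $n$ aircraft if it has an optimal solution in which $K+1$ consecutive aircraft, called the chain, land at times $\tau_0+p\Delta^*$, called slots $p=0,\dots,K$, and the following two conditions hold.*

1. *The only tight window or separation constraints are the lower bound of the aircraft in slot $0$, the upper bound of the aircraft in slot $K$, and the $K$ separations between neighbors in the chain.*
2. *There are $n$ consecutive slots among $1,\dots,K-1$ such that the window of each aircraft occupying one of them contains all $n$ in its interior.*

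Let $U_N$ be the instance in which every window is $[0,N-1]$. It has $\Delta^*=1$ and a free block of $N-2$ aircraft.

**Lemma 1.** *Suppose that an instance is nondegenerate and that every window has length at least $w\Delta^*$, where $w\ge8$. Then it has a free block of $n=\lfloor w/8\rfloor$ aircraft.*

**Proof —** Let $(i,j,K)$ be the unique triple. Shift and scale time so that $\Delta^*=1$, $a_i=0$ and $b_j=K$. By (2), every optimal solution has $t_i=0$, $t_j=K$, and one aircraft at each integer time in between. Fix such a solution.

*The ends of the chain.* We have $K\ge w$, since otherwise $i$ and $j$ could exchange their times, giving an optimal solution with $t_i\ne0$. Now let $0<t_u<K$. If $t_u\le w$, then $a_u>0$, since otherwise $u$ could be exchanged with $i$. In that case $b_u>w$. Symmetrically, if $t_u\ge K-w$, then $b_u<K$.

*Construction of the block.* Call $u$ *late* if $b_u-t_u>w/2$, and *early* otherwise. An early aircraft has $t_u-a_u\ge w/2$. Divide slots $1,\dots,K-1$ into runs of $2n$ slots, discarding fewer than $2n$ at the end. By the previous paragraph, the first run is entirely late and the last is entirely early. So some run with at least $n$ late aircraft is immediately followed by a run with more than $n$ early aircraft.

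Rearrange these $4n$ aircraft in their slots, putting the early ones first and keeping the order within each type. No early aircraft moves later and no late aircraft moves earlier. Every move is shorter than $4n\le w/2$, so the new solution is feasible.

The first $n$ late aircraft now occupy consecutive slots. Each has been overtaken by more than $n$ aircraft, so all these slots lie strictly after its old time $t_u\ge a_u$. They also lie before $t_u+4n<b_u$. This gives condition 2.

*Removal of other tight constraints.* Let $\pi$ be the new order. By (2) and nondegeneracy, $b_{\pi(q)}-a_{\pi(p)}>q-p$ for all $p\le q$, except at the positions of $i$ and $j$. Move every window endpoint other than $a_i$ and $b_j$ inward by $\delta$. Require separation $1+\delta$ between neighbors which are not both in the chain. For small $\delta>0$ the strict inequalities absorb these changes, so landing each aircraft as early as possible in the order $\pi$ is feasible.

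The resulting solution is optimal for (1) and has the same chain. A separation constraint with $c_{uv}=1$ is slack unless $u$ and $v$ are neighbors in the chain. One with $c_{uv}=0$ is slack because $C>L+\Delta^*$. This gives condition 1. □

## 3 LOWER BOUNDS

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Consider an instance with a free block of $n$ aircraft, and a proof of size $S$ in the sense of Definition 1.*

*(a) If the proof has no cuts, then $S\ge n!$.*

*(b) If it branches only on variables, with arbitrary split cuts, then $S\ge\kappa N^{-3}2^{\kappa n}$.*

*(c) In all cases, $S\ge\kappa N^{-3}2^{\kappa n^{1/3}}$.*

**Corollary 2.** *Fix $\theta>0$. For $U_N$, and for every nondegenerate instance whose windows all have length at least $\theta L$, these bounds are $2^{\Omega(N\log N)}$, $2^{\Omega(N)}$ and $2^{\Omega(N^{1/3})}$ respectively.*

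**Proof —** For $U_N$, take $n=N-2$. Otherwise, since $\Delta^*\le L/(N-1)$, Lemma 1 applies with $w=\theta(N-1)$ for large $N$. □

Windows of at least 30 seconds inside one hour, the range used in [4], correspond to $\theta=1/120$. The rest of this section proves Theorem 1.

### 3.1 Transformation of a proof into sums of profiles

Let $\Pi$ be the set of $n!$ orders obtained by permuting the free block. Each $\pi\in\Pi$ gives an optimal solution $z_\pi=(t^\pi,\Delta^*,c^\pi)$ satisfying condition 1 of Definition 2. We say that $\pi$ *reaches* a node if $c^\pi$ satisfies the branching inequalities on the path to it. In that case $z_\pi$ lies in the polyhedron of the node.

Write inequalities as $g\ge0$, with $g$ affine. Consider a cut $g\geq 0$ and a side of its disjunction which meets the node's polyhedron. By the theorems of Farkas and Carathéodory,

$$g=g_0+\sum_{e=1}^{m}\mu_eg_e,\qquad \mu_e>0,\quad m\le N^2.\tag{3}$$

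Here $g_1,\dots,g_m$ belong to the system of the node, and $g_0$ is a function of $c$ alone which is nonnegative on that side. At a nonempty leaf, $g=\Delta^*-\Delta$ has such an expression, with $g_0$ a nonnegative constant.

Fix one expression in each case. Its *lines* are $g_1,\dots,g_m$, followed by the partial sums $\sum_{e\le m'}\mu_eg_e$ for $1\le m'\le m$. Each line is regarded as attached to the node of its expression, and is nonnegative on the polyhedron of that node. There are at most $4N^2S$ lines.

Number the positions of the block $1,\dots,n$. *Gap* $k$ lies between the aircraft in position $k$ and its successor in the chain. Let $r_u(\pi)$ be the slot of chain aircraft $u$. For an affine function $g$, let $\alpha_u$ be its coefficient of $t_u$ and $\beta$ its coefficient of $\Delta$. The *profile* of $g$ at $\pi$ is

$$\lambda_k(g,\pi)=\sum_{u\text{ after gap }k}\alpha_u-\frac1K\Big(\beta+\sum_u\alpha_ur_u(\pi)\Big),\qquad k=1,\dots,n,\tag{4}$$

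where both sums are restricted to the chain. The *support* of $g$ at $\pi$ is the set of gaps with $\lambda_k\neq0$. Informally, $\lambda_k$ is the weight with which $g$ uses the separation constraint of gap $k$.

The profile is linear in $g$. Substitution in (4) gives three facts.

- The tight separation constraint across gap $k$ has the $k$-th unit vector as its profile.
- All other window and separation constraints tight at $z_\pi$ have profile zero, as do all functions of $c$ alone.
- The function $\Delta^*-\Delta$ has profile $1/K$ at every gap.

The *trace* of $\pi$ is the list of all lines which are attached to nodes reached by $\pi$ and vanish at $z_\pi$. It is ordered from the root downward, and within each expression as above.

**Lemma 2.** *Every line in the trace of $\pi$ has a nonnegative profile. Either its support has at most one element, or its profile is a positive combination of the profiles of one or two earlier lines of the trace, called its parents. Some line in the trace has full support.*

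**Proof —** We use induction along the trace. Initial and branching inequalities are covered by the facts above, since the bounds $\underline\Delta$ and $\overline\Delta$ are never tight.

If a partial sum vanishes at $z_\pi$, then so do its last term and the preceding partial sum, if there is one. These are its parents.

If a cut vanishes at $z_\pi$, take its expression (3) for the side containing $c^\pi$. All terms are nonnegative at $z_\pi$, so all vanish. The cut has the same profile as the complete sum, which is an earlier line of the trace, or it has profile zero if $m=0$.

The same argument at the leaf reached by $\pi$ gives a line of the trace with the profile of $\Delta^*-\Delta$. □

In particular, the support of a line with parents is the union of their supports.

**Proof of Theorem 1(a) —** Suppose that $\pi$ and $\pi'$ reach the same leaf. Without cuts, full support at $\pi$ requires the expression of this leaf to contain the separation constraints of all $n$ gaps of $\pi$. These must also be tight at $z_{\pi'}$. Every aircraft of the block therefore has the same successor in both orders, so $\pi=\pi'$. □

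For an aircraft $v$ of the block, let $\Lambda_v(g,\pi)$ be the value of the profile at the gap which follows $v$. The slots $r_u(\pi)$ are affine functions of $c^\pi$, and for this gap the first sum in (4) is $\sum_{u\ne v}\alpha_uc^\pi_{vu}$. Hence both $g(z_\pi)$ and $\Lambda_v(g,\pi)$ are affine functions of $c^\pi$ on $\Pi$.

For a line $g$, define

$$F(g,v)=\{\pi\in\Pi:\ g\text{ is in the trace of }\pi,\ \ \Lambda_v(g,\pi)=0\}.$$

The number of pairs $(g,v)$ is at most $T:=4N^3S$.

**Lemma 3.** *Let $\pi,\pi'\in F(g,v)$, and let $\sigma,\sigma'\in\Pi$ satisfy $c^\sigma+c^{\sigma'}=c^\pi+c^{\pi'}$. If $\sigma$ and $\sigma'$ reach the node of $g$, then both belong to $F(g,v)$. If the proof branches only on variables, they always reach that node.*

**Proof —** The numbers $g(z_\sigma)$ and $g(z_{\sigma'})$ are nonnegative and sum to zero, so $g$ is in both traces. By Lemma 2, $\Lambda_v(g,\sigma)$ and $\Lambda_v(g,\sigma')$ are nonnegative. They also sum to zero, so both vanish. Finally, a variable on which $c^\pi$ and $c^{\pi'}$ agree has that same value in $c^\sigma$ and $c^{\sigma'}$. □

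### 3.2 Random cubes of arrival orders

Let $h\ge1$ and $B\ge10$ be integers with $20hB\le n$. Fix $B$ disjoint sets of $20h$ consecutive gaps, called *bands*.

**Lemma 4.** *For every $\pi\in\Pi$ there are a gap $k^*$ and at least $B/4$ bands not containing $k^*$ with the following property. For each of these bands, some line in the trace of $\pi$ has $\lambda_{k^*}=0$ and has between $3h$ and $6h$ gaps of its support in the band.*

**Proof —** Take the first line of the trace whose support contains all bands. One of its parents covers at least $10hB$ of these gaps and misses one of them, $k^*$.

Suppose this parent covers at least $3h$ gaps in exactly $y$ bands. Then $20hy+3hB\ge10hB$, so $y\ge7B/20$. At least $7B/20-1\ge B/4$ of these bands avoid $k^*$.

For each of them, take the first line with $\lambda_{k^*}=0$ which covers at least $3h$ gaps of the band. Its parents also vanish at $k^*$, so each covers fewer than $3h$. The line itself therefore covers at most $6h$. □

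We fix such a choice for each $\pi$, and call these bands and lines *designated*.

Now draw $\pi$ uniformly from $\Pi$. Independently for each band, draw two independent uniform gaps $k,l$ of the band, and $h$ independent uniform bits $x_1,\dots,x_h$. These define a *nest*.

If $l-k\le h$, the nest is *void*: it encloses no aircraft and its bits have no effect. Otherwise it *encloses* the aircraft in positions $k+1,\dots,l$, and we remove $h$ of them in turn. Step $s$ removes the first remaining aircraft if $x_s=0$, and the last if $x_s=1$. Call this aircraft $u_s$, and let $I_s$ be the set remaining after the step.

The *frame* records all pairs $(k,l)$, all sequences $u_1,\dots,u_h$, the order within each $I_h$, and the positions of the aircraft which are not enclosed. It does not record the bits. Let $x\in\{0,1\}^{Bh}$ collect the bits of all bands. Every frame and every $x$ come from exactly one order, which we write $\pi(x)$. It follows that **conditionally on the frame, $x$ is uniform**.

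For a fixed frame, $c^{\pi(x)}$ is an affine function of $x$. Indeed, the order between $u_s$ and a member of $I_s$ is decided by $x_s$ alone, and all other pairs have a fixed order.

Changing $x_s$ from 0 to 1 delays $u_s$ by $|I_s|$ slots and advances each member of $I_s$ by one slot. The coefficient of this bit in $\sum_u\alpha_ur_u(\pi(x))$ is therefore

$$\phi_s(g)=|I_s|\,\alpha_{u_s}-\sum_{u\in I_s}\alpha_u .$$

For a void nest, set $\phi_s(g)=0$. These *coefficients* of $g$ depend only on $g$ and the frame. By (4),

$$\text{if a nest does not enclose }v,\text{ its bit }x_s\text{ has coefficient }-\phi_s(g)/K\text{ in }\Lambda_v(g,\pi(x)).\tag{5}$$

The coefficients can also be read from the profile at $\pi$, because the aircraft in position $p\geq 2$ has $\alpha=\lambda_{p-1}-\lambda_p$. If positions $i+1,\dots,j$ remain before step $s$, then

$$
\phi_s(g)=\begin{cases}(j-i-1)(\lambda_i-\lambda_{i+1})-(\lambda_{i+1}-\lambda_j)&\text{if }x_s=0,\\
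(j-i-1)(\lambda_{j-1}-\lambda_j)-(\lambda_i-\lambda_{j-1})&\text{if }x_s=1.\end{cases}\tag{6}
$$

**Lemma 5.** *Fix $\pi$ and a designated band. With probability at least $1/800$, its designated line has at least $h/800$ nonzero coefficients in the nest of that band. Given $\pi$, these events are independent for different bands.*

**Proof —** Number the gaps of the band $1,\dots,20h$, and call $h+1,\dots,19h$ *inner*. At least $h$ inner gaps $q$ belong to the support. For each of them, count the pairs $\{p,p+1\}$ of inner gaps which avoid the support and satisfy $|p-q|>h$. There are at least

$$(18h-1)-12h-(2h+1)\ge2h.$$

To such a choice associate the triple $(i,j,x_s)=(p,q,0)$ if $p<q$, and $(q,p+1,1)$ if $p>q$. This gives at least $2h^2$ distinct triples, and each makes (6) nonzero.

Fix $s$ and $x_1,\dots,x_{s-1}$. Exactly one pair $(k,l)$ leads to the given $(i,j)$ before step $s$. It lies in the band because $i$ and $j$ are inner, and it is not void because $j-i>h$. So each triple has probability $1/(800h^2)$, and $\Pr[\phi_s\ne0]\ge1/400$.

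The number of nonzero coefficients is at most $h$ and has mean at least $h/400$. It is therefore at least $h/800$ with probability at least $1/800$. By (6), it depends only on $\pi$ and on the draws in this band. □

### 3.3 Branching on variables

**Proof of Theorem 1(b) —** We may assume $n\ge200$, by taking $\kappa$ small. Let $B=10$ and $h=\lfloor n/200\rfloor$. Given a frame, call $(g,v)$ *sensitive* if $g$ has at least $h/800$ nonzero coefficients on bits of nests which do not enclose $v$.

Apply Lemmas 4 and 5, with $v$ the aircraft in position $k^*$. Only the nest of the band containing $k^*$ can enclose $v$. So with probability at least $1/800$, the order $\pi$ lies in $F(g,v)$ for some sensitive pair.

Now fix a frame and a sensitive pair. Suppose that $\pi(x)$ and $\pi(x')$ both lie in $F(g,v)$, and that $x$ and $x'$ differ in one of those bits. Exchange this bit between $x$ and $x'$ to obtain $y$ and $y'$. Since $y+y'=x+x'$, Lemma 3 gives $\pi(y)\in F(g,v)$. But (5) gives $\Lambda_v(g,\pi(y))\neq0$, a contradiction.

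Membership in $F(g,v)$ thus fixes at least $h/800$ bits, and has conditional probability at most $2^{-h/800}$. A union bound gives $T\,2^{-h/800}\ge1/800$, which proves (b). □

### 3.4 Branching on general disjunctions

With general branching, exchanging a bit may lead to another leaf. We instead exchange groups of bits inside a product set which stays in one leaf. The *density* of a subset of a cube is the fraction of the cube that it contains.

**Lemma 6.** *Fix a frame and a partition of the bits into $d$ classes. There are sets $X_1,\dots,X_d$ of assignments to these classes, each of density at least $1/S$, such that all $\pi(x)$ with $x\in X_1\times\dots\times X_d$ reach the same leaf.*

**Proof —** Let $\ell_0$ be the number of leaves. We walk down from the root, starting with the whole cube. At a node with $\ell$ leaves in its subtree, we maintain a product set which reaches the node and whose factors have density at least $\ell/\ell_0$. Cut nodes need no action.

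At a branching node, write $\gamma\cdot c^{\pi(x)}=\sum_pf_p(x^p)$, where $x^p$ is the part of $x$ in class $p$. Let $\rho$ be the fraction of the $\ell$ leaves which lie on the side $\gamma\cdot c\le\gamma_0$. Let $q_p$ be the least value such that $f_p\le q_p$ on at least a fraction $\rho$ of $X_p$. Then $f_p\ge q_p$ on at least a fraction $1-\rho$ of $X_p$.

If $\sum q_p\le\gamma_0$, restrict every $X_p$ to $f_p\le q_p$ and move to that side. Otherwise restrict every $X_p$ to $f_p\ge q_p$. The integer $\gamma\cdot c$ then exceeds $\gamma_0$ on the whole product, and we move to the other side. The invariant holds in both cases. □

**Proof of Theorem 1(c) —** Let

$$d=\lfloor(n/10^{11})^{1/3}\rfloor,\qquad h=800d,\qquad B=6400\,dh.$$

Then $20hB\le n$, and we may assume $d\ge2$. In addition to the draws of Section 3.2, give each bit an independent uniform *color* in $\{1,\dots,d\}$.

Fix a frame and a coloring, and consider a tuple $(v,g_1,\dots,g_d)$ consisting of an aircraft of the block and $d$ lines. Let $\psi_{r,p}$ be the linear part of $x\mapsto\Lambda_v(g_r,\pi(x))$, restricted to the bits of color $p$. Call the tuple a *witness* if

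$$\sum_{p=1}^d\operatorname{rank}(\psi_{1,p},\dots,\psi_{d,p})\ge d^2/16.\tag{7}$$

It *covers* $x$ if $\pi(x)\in F(g_r,v)$ for all $r$. There are at most $T^d$ witnesses.

**Step 1: almost every point is covered.** Fix $\pi$, and let $v$ be the aircraft in position $k^*$. Call a designated band *good* if its designated line has at least $d=h/800$ nonzero coefficients in its nest. By Lemmas 4 and 5, the number of good bands is a sum of independent indicators with mean at least $B/3200=2dh$. By Chernoff's bound it is at least $dh$, except with probability at most $e^{-dh/4}=e^{-200d^2}$. Assume that this is so.

Let $E$ be the set of bits of the bands not containing $k^*$. Put $J_0=\emptyset$. For $r=1,\dots,d$, let $g_r$ be the first line in the trace of $\pi$ which has $\lambda_{k^*}=0$ and has at least $d$ nonzero coefficients in $E\setminus J_{r-1}$. Let $P_r$ be the set of all bits of $E\setminus J_{r-1}$ on which its coefficient is nonzero, and put $J_r=J_{r-1}\cup P_r$.

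We check by induction that $g_r$ exists and that $|P_r|\le h$. Since $|J_{r-1}|<dh$, some good band has no bit in $J_{r-1}$. Its designated line is a candidate, so $g_r$ exists. For the size of $P_r$ there are two cases.

- If the support of $g_r$ has at most one gap, then by (6) its nonzero coefficients lie in one nest. Hence $|P_r|\le h$.
- Otherwise, by (6), its coefficient vector is a combination of those of its parents. The parents come earlier and vanish at $k^*$, so each has fewer than $d$ nonzero coefficients in $E\setminus J_{r-1}$. Hence $|P_r|<2d\le h$.

The sets $P_r$ are disjoint, have at least $d$ elements each, and were chosen without reference to the colors. A given one uses fewer than $d/8$ colors with probability at most $2^d8^{-d}=4^{-d}$. More than half of them do so with probability at most $2^d4^{-d^2/2}=2^{d-d^2}$. Outside this event, there are at least $d^2/16$ pairs $(r,p)$ such that color $p$ occurs in $P_r$.

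On a bit of $P_r$, the coefficient of $g_r$ is nonzero and those of $g_1,\dots,g_{r-1}$ are zero. By (5), for each of these pairs, $\psi_{r,p}$ lies outside the span of $\psi_{1,p},\dots,\psi_{r-1,p}$. So $(v,g_1,\dots,g_d)$ is a witness, and it covers $x$.

The total failure probability is at most $e^{-200d^2}+2^{d-d^2}\le2^{-d^2/16}$. By averaging, we can fix a frame and a coloring for which the uncovered points have density at most $2^{-d^2/16}$.

**Step 2: a witness covers little of a product set.** Apply Lemma 6 to the color classes. It gives a product set $X$ of density at least $S^{-d}$.

Suppose that one witness covers $x,x'\in X$. The nodes of its lines lie on the path to the leaf of $X$, so every point of $X$ reaches them. Exchange the bits of color $p$ between $x$ and $x'$. Both new points lie in $X$, so by Lemma 3 the witness covers them as well. Comparing the values of $\Lambda_v$ gives

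$$\psi_{r,p}(x^p)=\psi_{r,p}(x'^p)\qquad\text{for all }r\text{ and }p.$$

By (7), the points of $X$ covered by this witness lie in an affine subspace of codimension at least $d^2/16$. An affine subspace of dimension $m$ contains at most $2^m$ binary points. These points therefore have density at most $2^{-d^2/16}$.

**Step 3: counting.** Each point of $X$ is either uncovered or covered by some witness. Hence

$$T^{-d}\le S^{-d}\le(T^d+1)\,2^{-d^2/16}.$$

It follows that $4N^3S=T\ge2^{d/32-1}$, which proves (c). □

## 4 PERFORMANCE ON IDENTICAL WINDOWS

We now show that parts (a) and (b) of Theorem 1 give the right order of growth for $U_N$. We also show that the condition $\underline\Delta<\Delta^*$ cannot be dropped from parts (b) and (c).

**Theorem 3.** *The instance $U_N$ has:*

*(a) a proof of size $O(N^2N!)$ which uses only branching on variables;*

*(b) a proof of size $O(N^23^N)$ which uses only cuts from variable disjunctions;*

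*(c) a proof of size $O(N^3)$ which uses only such cuts, if the row $\Delta\ge1$ is added to the initial system.*

**Proof —** **(a)** Include in the initial system the inequalities in $c$ which forbid directed cycles. Branch on the variables one after another, and stop when the fixed variables contain a cycle. Each level has at most $N!$ nodes without a cycle, and there are $O(N^2)$ levels. Once a complete order is fixed, the constraints imply $\Delta\le1$.

For the other two parts we use the usual lifting argument [1]. Include $0\le c\le1$ and $0\le\Delta\le N$, so that the current polyhedron is a polytope. Let $Q$ be a set of conditions $c_{uv}=1$. Write $Q\Rightarrow g\ge0$ if $g\ge0$ holds on the face that these conditions define.

Suppose that this implication holds after adding to $Q$ either value of one further variable. By inspection of the finitely many vertices, the inequality

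$$g+M\sum_{Q}(1-c_{uv})\ge0$$

is valid on both sides of that variable's disjunction when $M$ is large. It is thus a cut, and adding it establishes $Q\Rightarrow g\ge0$. A case distinction on $m$ variables therefore costs fewer than $2^m$ cuts.

As notation, we add two fictitious aircraft $0$ and $N+1$, which land first and last. Their order variables are constants.

**(b)** Put $t_0=-\Delta$ and $t_{N+1}=N-1+\Delta$. Let $u\ne N+1$ and $v\ne0$ be distinct, and let $V$ be a set of real aircraft containing neither. We derive

$$c_{uv}=1,\ \ c_{uy}=c_{yv}=1\ (y\in V)\quad\Rightarrow\quad t_v-t_u\ge(|V|+1)\Delta,\tag{8}$$

by induction on $|V|$. For $V=\emptyset$, it follows from the initial system.

Otherwise choose $y\in V$, and distinguish cases on its order relative to the other members of $V$. Each case splits $V\setminus\{y\}$ into a set $V_1$ before $y$ and a set $V_2$ after it. The desired inequality is then the sum of those for $(u,V_1,y)$ and $(y,V_2,v)$.

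The total number of cuts is at most $(N+1)^2\sum_V2^{|V|}=(N+1)^23^N$. For $u=0$, $v=N+1$ and $V=\{1,\dots,N\}$, statement (8) reads $\Delta\le1$.

**(c)** We eliminate the aircraft one at a time, as in the Floyd–Warshall recursion and in Stålmarck's proof of the ordering principle [15]. Put $t_0=-1$ and $t_{N+1}=N$. Let $\delta_{uv}=\Delta$ if $u$ and $v$ are both real, and $\delta_{uv}=1$ otherwise. For $k=0,\dots,N-2$, and distinct $u\ne N+1$, $v\ne0$ outside $\{1,\dots,k\}$, we derive

$$c_{uv}=1\quad\Rightarrow\quad t_v-t_u\ge\delta_{uv}+\sum_{y=1}^k(c_{uy}-c_{vy}).\tag{9}$$

For $k=0$, it follows from the initial system. To pass from $k-1$ to $k$, distinguish cases on $c_{uk}$ and $c_{vk}$.

- If $c_{uk}=1$ and $c_{vk}=0$, add the previous statements for $(u,k)$ and $(k,v)$. This suffices because $\Delta\ge1$ gives $\delta_{uk}+\delta_{kv}\ge\delta_{uv}+1$.
- In the other cases, the new term is at most zero, and the previous statement for $(u,v)$ suffices.

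This takes $O(N^3)$ cuts. Finally, distinguish the two orders of the remaining real aircraft. If $u$ precedes $v$, add (9) for $(0,u)$, $(u,v)$ and $(v,N+1)$. The result is $N+1\ge2+\Delta+(N-2)$, that is, $\Delta\le1$. □

## 5 SUMMARY, OPEN PROBLEMS

The following array collects the bounds on the size of the smallest proof.

| Method | Every nondegenerate instance with windows of length $\ge\theta L$, $\theta$ fixed | $U_N$ |
|---|---|---|
| General branching, no cuts | $2^{\Omega(N\log N)}$ | $2^{\Theta(N\log N)}$ |
| Variable branching, split cuts | $2^{\Omega(N)}$ | $2^{\Theta(N)}$ |
| General branching, split cuts | $2^{\Omega(N^{1/3})}$ | between $2^{\Omega(N^{1/3})}$ and $2^{O(N)}$ |
| Split cuts, with the row $\Delta\ge\Delta^*$ | ? | $O(N^3)$ |

These bounds give a role to the last step of the algorithm of [4]. A strict bracket around $\Delta^*$, however narrow, leaves the lower bounds in force. The exact value, which that algorithm obtains by rounding, removes them for $U_N$.

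The results have limits. They are asymptotic, and the constants are too weak to account for running times measured with 20 aircraft. They concern formulation (1) and a final gap of zero. They do not cover stopping at a positive tolerance, adding variables, branching on continuous variables, cuts in $(t,\Delta)$ supplied without a split derivation, or dominance rules which discard optimal orders.

Two questions remain open. The first is whether general branching combined with split cuts can solve $U_N$ in size $2^{o(N)}$. The second is whether Theorem 3(c) extends to arbitrary windows, which would fill the remaining cell of the array.
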